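# Sharp Limits of Convex LSE Precoders over Complex Channels with Applications to Transmit Antenna Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica calculations predict that Least Square Error (LSE) precoders with an $\ell_1$-norm penalty need far fewer active antennas than random antenna selection. This paper bounds what any convex penalty can gain, with distortion measured without rescaling. For every complex channel matrix and complex Gaussian data, a convex LSE precoder with $L$ active antennas per user on average has normalized distortion at least $1-L$. Least squares on a fixed set of linearly independent antennas attains this value. The bound holds at every system size, even for non-separable and channel-dependent penalties. For isotropic fading and channel-independent penalties, it holds for every data vector up to $3/8$ of one antenna. For large Rayleigh channels and channel-independent convex penalties containing a ridge term, we also bound the number of active antennas at given distortion and power. This bound is exact once the number of antennas per user exceeds an explicit threshold. In the setting where a saving of 22% of the array was predicted, the best such penalty saves between 0 and about 8%.

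## I. Introduction

Consider the downlink channel $y=Hx+w$ with $k$ users, $n$ transmit antennas, channel matrix $H\in\mathbb C^{k\times n}$ and noise $w$. The LSE precoder with penalty $u$ maps the data vector $s$ to

$$x\in\arg\min_{v\in\mathbb C^n}\ \|Hv-\sqrt\rho\,s\|^2+u(v).\tag{1}$$

A restricted transmit alphabet is included by letting $u$ take the value $+\infty$. The choice $u(v)=\lambda\|v\|^2$ gives Regularized Zero Forcing (RZF) [3].

Bereyhi, Sedaghat and Müller [1] analyzed (1) by the replica method and applied it to Transmit Antenna Selection (TAS). Since the zero-norm penalty is hard to minimize, they proposed the convex penalty $\lambda\|v\|^2+\lambda_1\|v\|_1$. Their Replica Symmetric (RS) solution predicts that this precoder, with 30% of the antennas active, matches random TAS with 52%. The extended version [2] reports 51%. This raises the question of how much more a better convex penalty could save.

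Earlier rigorous work does not answer it. Ma, Kammoun, Alouini and Al-Naffouri [4] determined the asymptotics of the $\ell_1$-norm precoder over real Gaussian channels, and Maleki et al. [5] studied the complex $\ell_1$-norm for signal recovery. Limits on whole classes of convex penalties are known for the estimation error under random designs [6], [7].

The closest tool for arbitrary matrices is the theory of degrees of freedom [8]–[10], which bounds the divergence of a sparse fit by its support size. With the Cauchy–Schwarz inequality, that argument gives normalized distortion at least $(1-L)_+^2$. This leaves room for saving up to half of the antennas. We show that over the complex field, without a power constraint, there is no saving at all.

### Contributions

We prove the sharp bound $1-L$ by applying the second-order Stein formula [11] to the residual rotated by $90^\circ$. The real analogue of this bound is false. A spherical version of the argument covers arbitrary data constellations under isotropic fading.

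Under a power constraint, convex penalties can improve on random TAS. For Rayleigh fading and channel-independent penalties with a ridge term, we bound this improvement in closed form. For sufficiently many antennas per user, the bound is approached by applying the penalty of [1] to a subarray of a specific size and discarding the other antennas.

As a consequence, the 30% curve of [1] is not attainable by convex precoding over most of its range. Moreover, the gap between convex and zero-norm precoders can be as large as possible.

### Notation

We identify $\mathbb C^k$ with $\mathbb R^{2k}$ and write $\langle a,b\rangle=\mathrm{Re}\,a^{\mathsf H}b$. Multiplication by the imaginary unit is then a real matrix $\Omega$ with $\Omega^{\mathsf T}=\Omega^{-1}=-\Omega$. Derivatives and traces refer to the real representation. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The number of nonzero complex entries of $x$ is $\|x\|_0$, and $a_+=\max\{a,0\}$. A term $o_P(a_n)$ tends to zero in probability after division by $a_n$.

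## II. Problem Formulation

Unless stated otherwise, we assume the following.

(a) $H\in\mathbb C^{k\times n}$ is arbitrary, and $\alpha=k/n$. We call $H$ *Rayleigh* if its entries are independent $\mathcal{CN}(0,1/n)$ variables.

(b) $s\sim\mathcal{CN}(0,I_k)$ is independent of $H$, and $\rho>0$.

(c) The precoder is *convex*: $u$ is proper, closed and convex, it does not depend on $s$, and the minimum in (1) is attained for every $s$. The penalty may be non-separable and may depend on $H$. Ties are broken by any measurable rule.

**Definition 1 (Performance Measures).** The distortion, the transmit power and the number of active antennas per user are

$$D_n=\frac1k\mathsf E\|Hx-\sqrt\rho\,s\|^2,\qquad P_n=\frac1n\mathsf E\|x\|^2,\qquad L_n=\frac1k\mathsf E\|x\|_0 .$$

These are the measures of [1], where the active fraction of the array is $\eta=\alpha L_n$.

**Definition 2 (Regularized Sequence).** Let $H$ be Rayleigh and let $n\to\infty$ with $\alpha$ fixed. A sequence of deterministic closed penalties $u_n$ is *regularized* if $u_n\ge u_n(0)=0$ and $u_n-\lambda\|\cdot\|^2$ is convex for some $\lambda>0$ independent of $n$. It *achieves* $(D,P,L)$ if the upper limits of $D_n$, $P_n$ and $L_n$ are at most $D$, $P$ and $L$.

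Here $\lambda$ may be arbitrarily small. Peak power constraints and non-separable penalties are allowed.

## III. Main Results

The first result also allows the output to be amplified by a factor $\Lambda$. The precoder (1) itself corresponds to $\Lambda=1$.

**Proposition 1 (General Lower Bound).** For every fixed $H$, every convex precoder and every constant $\Lambda\ge1$,

$$\frac1k\mathsf E\|\Lambda Hx-\sqrt\rho\,s\|^2\ge\rho\,(1-\Lambda L_n).\tag{2}$$

In particular,

$$D_n\ge\rho\,(1-L_n).\tag{3}$$

Equality holds in (3) for least squares on any fixed set of linearly independent columns of $H$.

**Proof.** The inequality is proved in Appendix A. For the equality, let $u$ vanish on vectors supported on $m$ such columns and be infinite elsewhere. The residual is then the projection of $\sqrt\rho\,s$ onto a fixed subspace of complex dimension $k-m$. ∎

By time sharing, (3) is thus the exact trade-off for $0\le kL_n\le\operatorname{rank}H$. Under Rayleigh fading it is attained by random TAS.

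**Remark.** The bound (3) concerns the distortion of [1], in which the receivers do not rescale. Rescaling, as in [4], can produce a selection gain. By (2), amplification by $\Lambda$ reduces the required number of antennas by a factor of at most $\Lambda$. Nonlinear post-processing is not covered.

### A. Arbitrary Data Vectors

Call a random $H$ *isotropic* if $UH$ has the law of $H$ for every unitary $U$. Rayleigh fading with arbitrary transmit correlation is an example.

**Proposition 2 (Fixed Data).** Let $H$ be isotropic, and consider a convex precoder whose penalty does not depend on $H$. For every fixed $s\in\mathbb C^k$,

$$\mathsf E_H\|Hx-\sqrt\rho\,s\|^2\ge\rho\|s\|^2\left(1-\frac{\mathsf E_H\|x\|_0+3/8}{k}\right).\tag{4}$$

**Proof.** See Appendix B. ∎

### B. Limited Transmit Power

For $0<D<\rho$ and $P>0$, define

$$\Delta=\left(\rho-\sqrt{D(\rho+P)}\right)_+,\qquad L^\star(D,P)=1-\frac D\rho+\frac{\Delta^2}{\rho\,(P+\rho)} .\tag{5}$$

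For a scalar $z\sim\mathcal{CN}(0,1)$, let

$$c(\tau)=\mathsf E\big[(|z|-\tau)^2\,\big|\,|z|>\tau\big]=\mathsf E\big(\sqrt{\tau^2+|z|^2}-\tau\big)^2 .$$

The second form uses that $|z|^2$ is exponential. It shows that $c$ decreases continuously from $1$ to $0$ on $[0,\infty)$.

If $\Delta=0$, set $\tau=0$. If $\Delta>0$, then $L^\star=(P+2\Delta)/(\rho+P)$, and we define $\tau$ by

$$c(\tau)=\frac{P}{P+2\Delta}=\frac{P}{(\rho+P)L^\star}.\tag{6}$$

**Proposition 3 (Distortion, Power and Antennas).** Let $H$ be Rayleigh, $0<D<\rho$ and $P>0$.

1. For every $\alpha$, a regularized sequence that achieves $(D,P,L)$ has $L\ge L^\star(D,P)$.
2. Suppose that $\nu:=\alpha L^\star e^{\tau^2}\le1$. For every $\varepsilon>0$ there are $\lambda>0$ and $\lambda_1\ge0$ such that the following sequence achieves $(D+\varepsilon,P,L^\star)$: use the penalty $\lambda\|v\|^2+\lambda_1\|v\|_1$ on the first $\lfloor\nu n\rfloor$ antennas and switch off the rest.

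**Proof.** See Appendices C and D. ∎

Neither $L^\star$ nor $\tau$ depends on $\alpha$. Hence antennas beyond $L^\star e^{\tau^2}$ per user are of no use to this class of precoders. For smaller arrays we claim only the lower bound.

**Remark.** RZF on $Lk$ random antennas satisfies $\sqrt D=\sqrt{\rho+P}-\sqrt{PL}$. This is the calculation of Appendix D with $\tau=0$ and $\nu=\alpha L$. For $\Delta>0$, random TAS therefore needs

$$L_{\rm rnd}=1-\frac D\rho+\frac{\Delta^2}{\rho\,P}\tag{7}$$

antennas per user. The whole benefit of optimizing over regularized penalties is that the denominator $\rho P$ in (7) becomes $\rho(P+\rho)$ in (5).

## IV. Applications to Transmit Antenna Selection

### A. TAS by Zero-Norm Minimization

By (3), every convex precoder has $D_n/\rho+L_n\ge1$, the value obtained by transmitting nothing. The zero-norm precoder can bring this sum arbitrarily close to zero.

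**Corollary 1 (Separation).** Let $H$ be Rayleigh and $k\ge2$. The precoder (1) with the non-convex penalty $u(v)=\rho\|v\|_0$ satisfies

$$\frac{D_n}\rho+L_n\le\min_{1\le m\le n}\left\{\Big(\frac mn\Big)^{m/k}+\frac mk\right\}.$$

The right side tends to zero when $k\to\infty$ and $n/k\to\infty$.

**Proof.** We use the successive encoding idea of sparse regression codes [16]. Take $m$ disjoint groups of $N=\lfloor n/m\rfloor$ columns. For each group in turn, subtract from the current residual its projection onto the best aligned column.

A single column would multiply the squared residual by $U^{1/(k-1)}$, with $U$ uniform on $[0,1]$ and independent of the past. By Jensen's inequality, the best of $N$ columns multiplies its mean by at most $(N+1)^{-1/(k-1)}\le(m/n)^{1/k}$. After $m$ steps, the expected objective in (1) is at most $\rho k(m/n)^{m/k}+\rho m$, and the minimizer does at least as well. For the limit, take $m=\lceil\varepsilon k\rceil$ and then let $\varepsilon\downarrow0$. ∎

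### B. TAS by $\ell_1$-Norm Minimization

Let $H=I_k$, $\rho=1$ and $u(v)=2\tau\|v\|_1$ for any $\tau\ge0$. The precoder is soft thresholding, and $L_n=e^{-\tau^2}$. From $2R(R-\tau)=(R^2-\tau^2)+(R-\tau)^2$ we get

$$\mathsf E(|z|-\tau)_+^2=c(\tau)e^{-\tau^2},\qquad \mathsf E\,|z|(|z|-\tau)_+=\frac{1+c(\tau)}2e^{-\tau^2}.\tag{8}$$

The left side of (2) therefore equals $1-\Lambda L_n+\Lambda(\Lambda-1)c(\tau)L_n$. Thus (3) is an equality at every threshold. Letting $\tau\to\infty$ shows that the coefficient $\Lambda$ of $L_n$ in (2) cannot be reduced.

Now take real data $s\sim\mathcal N(0,I_k)$ and $\tau=1$. Then $L_n\approx0.317$ and $D_n=1-\sqrt{2/(\pi e)}\approx0.516<1-L_n$. A real-valued model therefore shows a selection gain that the complex system does not have.

### C. TAS with PSK Data Symbols

For unit-modulus data under the assumptions of Proposition 2, we have $D_n\ge\rho\,(1-L_n-\frac{3}{8k})$. Least squares on $m$ fixed, almost surely independent columns gives $\rho(1-m/k)$ by isotropy. A convex penalty thus saves at most $3/8$ of an antenna in the entire array. For QAM, the same comparison holds for each data vector.

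### D. Numerical Results

Consider the setting of [1, Fig. 1] without a peak power constraint: $\rho=1$, $P=0.5$, $\eta=0.3$ and $1\le\alpha^{-1}\le3$. Put $L=0.3/\alpha$. Inverting (5) gives

$$D=1-L\quad\text{for }L\le\tfrac13,\qquad D=\frac{(5-3L)^2}{24}\quad\text{for }\tfrac13\le L\le0.9 .$$

Here $c(\tau)\ge1/2.7>c(1)\approx0.242$, so $\tau<1$ and $\nu<0.3e<1$. These values are therefore the exact infimum over regularized sequences on the whole range.

The table evaluates the closed forms. Its first row is random TAS with 52% of the antennas, which [1] reports as matching the $\ell_1$-norm precoder.

| $\alpha^{-1}$ | 1 | 1.5 | 2 | 2.5 | 3 |
|---|---|---|---|---|---|
| Predicted distortion | 0.511 | 0.360 | 0.254 | 0.175 | 0.117 |
| Bound (3): any convex penalty, any power | 0.700 | 0.550 | 0.400 | 0.250 | 0.100 |
| Optimum of regularized sequences | 0.700 | 0.555 | 0.427 | 0.315 | 0.220 |
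| Random TAS matching this optimum | 30% | 30.7% | 32.7% | 35.2% | 38.0% |

The discrepancy comes from the sign of $\lambda$. With the positive parameter $\xi$ of [1], and the threshold $\tau$ fixed by $e^{-\tau^2}=\eta$, the RS equations give

$$(1+\xi\lambda)^2=\frac{(\rho+P)\,\eta\,c(\tau)}{\alpha P}\approx\frac{0.196}{\alpha}<1 .$$

The predicted curve thus requires $\lambda<0$. For $n>k$, the objective in (1) is then unbounded below on the null space of $H$.

## Appendix: Finite-Size and Large-System Analysis

Throughout, $t=\sqrt\rho\,s$.

### A. Proof of Proposition 1

*The received vector.* Optimality in (1) means $2H^{\mathsf H}(t-Hx)\in\partial u(x)$. Let $f=Hx$ and $f'=Hx'$ correspond to targets $t$ and $t'$. Monotonicity of $\partial u$ gives

$$\|f-f'\|^2\le\langle t-t',f-f'\rangle .\tag{9}$$

Hence $f(t)$ does not depend on tie-breaking and is 1-Lipschitz. It is a subgradient of the finite convex function

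$$\phi(t)=\max_v\ \langle t,Hv\rangle-\tfrac12\|Hv\|^2-\tfrac12u(v).$$

A convex function with a continuous selection of subgradients is differentiable, so $f=\nabla\phi$. Almost everywhere, the Jacobian $J$ of $f$ therefore exists, is symmetric and satisfies $0\preceq J\preceq I$.

*The active subspace.* For $S\subseteq\{1,\dots,n\}$, let $Q_S$ be the orthogonal projector onto the complex span of the columns indexed by $S$. Given $t$, choose the first set $S$ of least size with $Q_Sf(t)=f(t)$. Write $Q=Q_S$ and $m=|S|$. Then $m\le\|x\|_0$ and $\operatorname{tr}Q=2m$.

The derivative of a Lipschitz map vanishes almost everywhere on its zero set. Applying this to the finitely many maps $(I-Q_S)f$ gives $J=QJ$ almost everywhere. By symmetry, $0\preceq J\preceq Q$.

Since the range of $Q$ is a complex subspace, $Q$ commutes with $\Omega$. Hence $J'=\Omega^{\mathsf T}J\Omega$ also satisfies $0\preceq J'\preceq Q$.

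*The rotated residual.* The second-order Stein formula [11, Theorem 2.1 and (2.7)] states that, for a Lipschitz map $Y:\mathbb R^d\to\mathbb R^d$ and $t\sim\mathcal N(0,\varsigma I_d)$,

$$\mathsf E\big(\langle t,Y\rangle-\varsigma\operatorname{tr}\nabla Y\big)^2=\varsigma\,\mathsf E\|Y\|^2+\varsigma^2\,\mathsf E\operatorname{tr}\big[(\nabla Y)^2\big].$$

Take $d=2k$, $\varsigma=\rho/2$ and $Y=\Omega(t-\Lambda f)$. The left side is nonnegative, and $\nabla Y=\Omega(I-\Lambda J)$. Therefore

$$\mathsf E\|t-\Lambda f\|^2\ge\frac\rho2\,\mathsf E\operatorname{tr}\big[(I-\Lambda J')(I-\Lambda J)\big].$$

The trace equals

$$2k-2\Lambda m+\Lambda\operatorname{tr}\big[(Q-J')(Q-J)\big]+\Lambda(\Lambda-1)\operatorname{tr}[J'J].$$

A product of two positive semidefinite matrices has nonnegative trace, so this is at least $2k-2\Lambda\|x\|_0$. This proves (2). ∎

### B. Proof of Proposition 2

Assume $s\ne0$. Replace $H$ by $UH$ with an independent Haar unitary $U$, and condition on $H$. This amounts to fixing the channel and drawing the target uniformly from a sphere. Scaling the argument and the value of $f$ by the radius preserves (9), the gradient property and the active subspace.

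It thus suffices to take $\theta$ uniform on the unit sphere of $\mathbb R^d$, $d=2k$, and to show that $r=\theta-f(\theta)$ satisfies

$$d\,\mathsf E\|r\|^2\ge d-2\,\mathsf Em-\tfrac34 .\tag{10}$$

*A substitute for the Jacobian.* Let $\Pi=I-\theta\theta^{\mathsf T}$. The tangential derivative $T$ of $f$ exists almost everywhere on the sphere, and we extend it by $T\theta=0$. As in Appendix A, $T=QT$ almost everywhere.

The matrix $B=\Pi T$ is symmetric almost everywhere, because $B-\langle\theta,f\rangle\Pi$ is the spherical Hessian of $\phi$. By (9), $T^{\mathsf T}T\preceq B$. Define the Krein extension $J=TB^\dagger T^{\mathsf T}$, where $B^\dagger$ is the pseudoinverse. Since $\ker B\subseteq\ker T$ and $\|T(B^\dagger)^{1/2}\|\le1$, we have $J\Pi=T$ and $0\preceq J\preceq Q$.

*Integration on the sphere.* Yano's integral formula [12] states that a smooth tangent field $Y$ on the unit sphere, with covariant derivative $\nabla Y$, satisfies

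$$\mathsf E\Big[(\operatorname{tr}\nabla Y)^2-\operatorname{tr}\big[(\nabla Y)^2\big]\Big]=(d-2)\,\mathsf E\|Y\|^2 .$$

It extends to Lipschitz fields by approximation in $W^{1,2}$.

Take $Y=\Pi\Omega r$, and put $N=\Omega(I-J)$, $\beta=\langle\theta,\Omega r\rangle$ and $\mu=\theta^{\mathsf T}N\theta$. Then

$$\nabla Y=\Pi N\Pi-\beta\Pi,\qquad\|Y\|^2=\|r\|^2-\beta^2,\qquad\operatorname{tr}N=0 .$$

Also $\operatorname{tr}[\Pi N\Pi]=-\mu$ and $\operatorname{tr}[(\Pi N\Pi)^2]=\operatorname{tr}N^2-2\theta^{\mathsf T}N^2\theta+\mu^2$. Substitution gives

$$(d-2)\,\mathsf E\|r\|^2=\mathsf E\Big[-\operatorname{tr}N^2+2\theta^{\mathsf T}N^2\theta+(d-2)(2\beta\mu+d\beta^2)\Big].\tag{11}$$

*Pointwise bounds.* Let $M=Q-J$ and $K=M^{1/2}\Omega M^{1/2}$. Since $Q$ commutes with $\Omega$,

$$N^2=-(I-Q)+\Omega M^{1/2}KM^{1/2}.$$

The matrix $K$ is antisymmetric, so its nonzero singular values come in pairs. Hence

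$$-\operatorname{tr}N^2=d-2m+\|K\|_F^2\ge d-2m+2\|K\|^2 .$$

Since $(I-Q)\theta=(I-Q)r$, we also have $\theta^{\mathsf T}N^2\theta\ge-\|r\|^2-\|K\|$.

Finally, $\mu=\theta^{\mathsf T}\Omega(\frac12I-J)\theta$ has modulus at most $\frac12$. The last term in (11) is therefore at least $-(d-2)\mu^2/d\ge-\frac14$. Inserting these three bounds and $2\|K\|^2-2\|K\|\ge-\frac12$ into (11) proves (10). ∎

### C. Decoupling for Regularized Sequences

Let $z\sim\mathcal{CN}(0,I_n)$, and define

$$\omega(v)=\sqrt{\rho+\|v\|^2/n},\qquad b(v)=\omega(v)-\frac{\langle z,v\rangle}{n\sqrt\alpha},\qquad\Psi=\min_v\ k\,b(v)_+^2+u(v).$$

Denote the minimizer by $\hat x$. The loss $k\,b(v)_+^2$ is convex, with gradient

$$\frac{2\alpha\,b(v)_+}{\omega(v)}\left(v-\frac{\omega(v)}{\sqrt\alpha}\,z\right).\tag{12}$$

The next lemma is of a known type; see [13] for real matrices and [14], [15] for complex and matrix-valued tools. We include a proof because the real theorem does not apply directly to complex matrices.

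**Lemma 1.** Consider a regularized sequence. Let $F(v)=\sum_j\varphi(v_j)$, where $\varphi\ge\varphi(0)=0$ is smooth with bounded second derivatives. Then both $F(x)$ and $F(\hat x)$ equal $\mathsf EF(x)+o_P(n)$. Likewise, both $\|Hx-t\|^2$ and $k\,b(\hat x)_+^2$ equal $kD_n+o_P(n)$.

**Proof.** For a real $2k\times2n$ matrix $X$, let $\Phi(X)=\min_v\|t-Xv\|^2+u(v)$, with minimizer $x$ and residual $r=t-Xx$. Let $G$ have independent $\mathcal N(0,\frac1{2n})$ entries. Since $u(v)\ge\lambda\|v\|^2$, comparison with $v=0$ gives

$$\|r\|^2+\lambda\|x\|^2\le\|t\|^2,\qquad k\,b(\hat x)_+^2+\lambda\|\hat x\|^2\le k\rho .\tag{13}$$

*Step 1: Concentration.* The gradients of $\Phi$ in $X$ and $t$ are $-2rx^{\mathsf T}$ and $2r$. The gradient of $\Psi$ in $z$ is $-2\sqrt\alpha\,b(\hat x)_+\hat x$. By (13) and the Gaussian Poincaré inequality, $\Phi(H)$, $\Phi(G)$ and $\Psi$ have variance $O(n)$.

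Steps 2 and 3 compare their means. There we may replace $u-\lambda\|\cdot\|^2$ by a Moreau envelope, since for each $n$ the three means converge as the envelopes increase to this function. In Step 2 we also mollify the envelope. This keeps it convex and nonnegative, and changes it by a uniformly small amount. We may thus take $u$ smooth in that step, at the cost of adding $1$ to $\|t\|^2$ in (13).

*Step 2: From complex to real.* Put $A=(X^{\mathsf T}X+\frac12\nabla^2u(x))^{-1}$, so that $\|XA\|^2\le\|A\|\le1/\lambda$. Differentiating the optimality condition in a direction $W$ gives $\dot x=Ae$, where $e=W^{\mathsf T}r-X^{\mathsf T}Wx$. Hence

$$\Phi''(X)[W,W]=2\|Wx\|^2-2e^{\mathsf T}Ae .$$

Let $X=\sqrt p\,H+\sqrt{1-p}\,G$. By Gaussian integration by parts, $\frac{d}{dp}\mathsf E\Phi(X)$ is half the difference between the means of this expression when $W$ is an independent copy of $H$ and when it is one of $G$.

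The vector $Wx$ has the same law in both cases, and so does $W^{\mathsf T}r$. Only the cross term $4(Wx)^{\mathsf T}XA\,W^{\mathsf T}r$ contributes. The real representation of $H$ has covariance $\mathsf EH_{ia}H_{jb}=\frac1{2n}(\delta_{ij}\delta_{ab}+\Omega_{ij}\Omega_{ab})$, while that of $G$ lacks the second term. Therefore

$$\left|\frac d{dp}\mathsf E\Phi(X)\right|=\frac1n\left|\mathsf E\,(\Omega r)^{\mathsf T}XA\,\Omega^{\mathsf T}x\right|\le\frac{\mathsf E\|r\|\|x\|}{n\sqrt\lambda}\le\frac{k\rho+1}{2n\lambda}.$$

Thus $\mathsf E\Phi(H)=\mathsf E\Phi(G)+O(1)$.

*Step 3: The real comparison.* Let $g\in\mathbb R^{2k}$ have independent $\mathcal N(0,\frac12)$ entries. For compact convex ranges of $v$ and $y$, and a continuous convex–concave function $\psi$, set

$$\Gamma_1=\min_v\max_y\ 2y^{\mathsf T}Gv+\psi(v,y),$$

$$\Gamma_2=\min_v\max_y\ \tfrac2{\sqrt n}\big(\|v\|\langle g,y\rangle-\|y\|\langle z,v\rangle\big)+\psi(v,y).$$

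The convex Gaussian min-max theorem [13] states that $\Pr(|\Gamma_1-a|>\varepsilon)\le2\Pr(|\Gamma_2-a|\ge\varepsilon)$ for all real $a$ and all $\varepsilon>0$.

Apply it conditionally on $t$, with $\psi=u(v)-2\langle y,t\rangle-\|y\|^2$, on the balls $\|v\|\le C_1\sqrt n$ and $\|y\|\le C_2\sqrt n$. Choose $C_1$ large and then $C_2$ large. With probability tending to one, $\Gamma_1=\Phi(G)$ and

$$\Gamma_2=\min_{\|v\|\le C_1\sqrt n}\left(\Big\|\tfrac{\|v\|}{\sqrt n}\,g-t\Big\|-\tfrac{\langle z,v\rangle}{\sqrt n}\right)_+^2+u(v).$$

By the law of large numbers, the inner norm is $\sqrt k\,\omega(v)+o_P(\sqrt n)$ uniformly on the ball. So $\Gamma_2=\Psi+o_P(n)$. Taking $a=\mathsf E\Psi$ and using Steps 1 and 2, we conclude that both $\Phi(H)$ and $\Psi$ equal $\mathsf E\Psi+o_P(n)$.

*Step 4: From values to minimizers.* Let $\mathcal E$ be either objective, with minimizer $v_0$. Let $F$ be as in the lemma, or the loss term of $\mathcal E$. Then

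$$\mathcal E(v)\ge\mathcal E(v_0)+\lambda\|v-v_0\|^2,\qquad F(v)\ge F(v_0)+\langle\nabla F(v_0),v-v_0\rangle-C\|v-v_0\|^2 .$$

For small fixed $h>0$, it follows that

$$0\le F(v_0)-\frac{\min(\mathcal E+hF)-\min\mathcal E}{h}\le\frac{h\,\|\nabla F(v_0)\|^2}{2\lambda}.$$

By (12), (13) and the boundedness of $\|H\|$, the right side is at most $C'hn$ with probability tending to one.

The conclusion of Step 3 also applies to the perturbed problems. Their penalty is $u+hF$, or $u/(1+h)$ after rescaling when $F$ is the loss, and both are regularized. Hence the two values of $F(v_0)/n$ lie within $C'h+o_P(1)$ of the same deterministic number. They are uniformly integrable by (13), so their means lie within $C'h+o(1)$ of it. Letting $h\downarrow0$ proves the lemma. ∎

### D. Proof of Proposition 3

We need a scalar form of (3) that tolerates small nonzero outputs.

**Lemma 2.** Let $q:\mathbb C\to\mathbb C$ be monotone and 1-Lipschitz, and let $z\sim\mathcal{CN}(0,1)$. For every $\varepsilon>0$,

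$$\mathsf E\big[2\langle z,q(z)\rangle-|q(z)|^2\big]\le\Pr(|q(z)|>\varepsilon)+2\varepsilon .$$

**Proof.** Write $z=R\zeta$ with $|\zeta|=1$, and condition on $\zeta$. The function $a(R)=\langle\zeta,q(R\zeta)\rangle$ is nondecreasing and 1-Lipschitz. The integrand is at most $R^2-(R-a(R))^2$.

If $a(0)>\varepsilon$, then $|q|>\varepsilon$ on the whole ray, and $\mathsf ER^2=1$ gives the claim.

Otherwise let $R_0=\sup\{R:a(R)\le\varepsilon\}\in[0,\infty]$. Then $R-a(R)\ge\min\{R,R_0\}-\varepsilon$, so the integrand is at most $(R^2-R_0^2)_++2\varepsilon R$. Since $R^2$ is exponential, $\mathsf E(R^2-R_0^2)_+=\Pr(R>R_0)$. The claim follows because $|q|>\varepsilon$ for $R>R_0$ and $\mathsf ER\le1$. ∎

We also use the following fact. If $\mathcal E-\lambda\|\cdot\|^2$ is convex and $\mathcal E$ has a subgradient $e$ at $v$, then $v$ is within $\|e\|/(2\lambda)$ of the minimizer of $\mathcal E$.

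*Lower bound.* By (13), we may pass to a subsequence with $D_n\to D_0\le D$ and $P_n\to P_0\le P$. Put

$$\omega_0=\sqrt{\rho+P_0},\qquad\sigma=\frac{\omega_0}{\sqrt\alpha},\qquad\kappa=\frac{\alpha\sqrt{D_0}}{\omega_0},\qquad\bar x=\arg\min_v\ \kappa\|v-\sigma z\|^2+u(v).\tag{14}$$

By Lemma 1 and (12), the objective in (14) has a subgradient of norm $o_P(\sqrt n)$ at $\hat x$. Hence $\|\hat x-\bar x\|=o_P(\sqrt n)$.

If $D_0=0$, then $\bar x=0$ and $b(\hat x)\to\sqrt\rho$, contradicting Lemma 1. So $D_0>0$, and $b(\bar x)\to\sqrt{D_0}$ in probability.

The map $q(z)=\bar x/\sigma$ is a proximal map with $q(0)=0$. It is therefore monotone and 1-Lipschitz, and $\|q\|\le\|z\|$ provides uniform integrability. The limits of $\omega(\bar x)$ and $b(\bar x)$ give

$$\frac1n\mathsf E\|q\|^2\to\frac{\alpha P_0}{\omega_0^2},\qquad\frac1n\mathsf E\langle z,q\rangle\to\alpha\left(1-\frac{\sqrt{D_0}}{\omega_0}\right).$$

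Choose a smooth $\varphi:\mathbb C\to[0,1]$ with $\varphi(0)=0$ and $\varphi=1$ outside the disc of radius $\sigma\varepsilon$. Lemma 1 gives

$$\sum_j\Pr(|q_j|>\varepsilon)\le\mathsf EF(\bar x)=\mathsf EF(x)+o(n)\le kL_n+o(n).$$

With the other coordinates fixed, each map $z_j\mapsto q_j(z)$ is monotone and 1-Lipschitz. Apply Lemma 2, sum over $j$, and let $n\to\infty$ and then $\varepsilon\downarrow0$. Using $D_0\le D$, we obtain

$$L\ge2\left(1-\frac{\sqrt D}{\omega_0}\right)-\frac{P_0}{\omega_0^2}=1-\frac D\rho+\frac1\rho\left(\frac\rho{\omega_0}-\sqrt D\right)^2 .\tag{15}$$

Since $\omega_0\le\sqrt{\rho+P}$, this is at least $L^\star(D,P)$.

*Achievability.* If $\Delta=0$, first lower $P$ to $\rho^2/D-\rho$, which changes neither $L^\star$ nor $\tau$. In all cases, with $\omega=\sqrt{\rho+P}$, we then have

$$L^\star c(\tau)=\frac P{\omega^2},\qquad L^\star\,\frac{1+c(\tau)}2=1-\frac{\sqrt D}\omega .$$

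Fix $a\in(0,1)$. Let $q_j=a(1-\tau/|z_j|)_+z_j$ for $j\le\nu n$, and $q_j=0$ otherwise. By (8) and $\nu e^{-\tau^2}=\alpha L^\star$, in probability,

$$\frac{\|q\|^2}n\to\gamma:=\frac{a^2\alpha P}{\omega^2},\qquad\frac{\langle z,q\rangle}n\to\delta:=a\alpha\left(1-\frac{\sqrt D}\omega\right).$$

Both limits are less than $\alpha$. Define

$$\omega_0^2=\frac\rho{1-\gamma/\alpha},\qquad P_0=\omega_0^2-\rho,\qquad\sqrt{D_0}=\omega_0\Big(1-\frac\delta\alpha\Big).$$

Then $P_0<P$, and $D_0\to D$ as $a\uparrow1$. Take $\sigma$ and $\kappa$ as in (14), and set

$$\lambda=\kappa\,(1/a-1)>0,\qquad\lambda_1=2\kappa\sigma\tau=2\tau\sqrt{\alpha D_0}.$$

For the penalty in the proposition, the minimizer in (14) is exactly $\bar x=\sigma q$. By construction, $\omega(\bar x)\to\omega_0$ and $b(\bar x)\to\sqrt{D_0}$. By (12), the objective defining $\Psi$ has a subgradient of norm $o_P(\sqrt n)$ at $\bar x$, so $\|\hat x-\bar x\|=o_P(\sqrt n)$. Lemma 1 now shows that distortion and power converge to $D_0$ and $P_0$, in probability and in mean.

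It remains to count the active antennas. For $j\le\nu n$, let $r^{(j)}$ be the residual when antenna $j$ is also switched off. The preceding argument applies to that precoder too, so $\|r^{(j)}\|^2/n\to\alpha D_0$ in probability.

By the optimality conditions, $x_j\ne0$ exactly when $|h_j^{\mathsf H}r^{(j)}|>\lambda_1/2$, where $h_j$ is the $j$th column of $H$. This column is independent of $r^{(j)}$. Hence

$$\Pr(x_j\ne0)\to\exp\left(-\frac{\lambda_1^2}{4\alpha D_0}\right)=e^{-\tau^2}.$$

The probability is the same for all $j\le\nu n$, so $L_n\to\nu e^{-\tau^2}/\alpha=L^\star$. Choosing $a$ close to $1$ completes the proof. ∎
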